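# An asymptotically sharp lower bound for time-stepping in explicit pseudo-transient continuation with the Hessian preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the inverse Hessian as its preconditioner, the explicit pseudo-transient continuation method of Luo, Xiao, Lv and Zhang moves along the Newton direction, and its time-stepping strategy only selects the step size. This paper determines how much a better selection can gain, in the worst case, for strongly convex functions with a large condition number $\kappa$. Given $N\ge1$ and $0<\delta\le1$, we construct one $C^\infty$ function of $5N+1$ variables and one initial point with the following property. Every sequence of $k\le N$ step sizes with absolute values in $[\delta,1/\delta]$ leaves at least the fraction $\big(1-(4+O(\kappa^{-1/4}))/\kappa^2\big)^k$ of the initial objective gap. Within this range, the step sizes may be long, negative, random, or chosen with complete knowledge of the function. For $\delta\le1/\kappa$, a known estimate for a constant step size matches this bound, including the constant $4$. The trust-region updating strategy matches it up to a constant factor. Finally, for deterministic rules with a bounded number of evaluations, we prove the same lower bound in two variables and with unrestricted real step sizes.

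## 1 Introduction

We study the unconstrained optimization problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is twice continuously differentiable and

$$mI\preceq\nabla^2f(x)\preceq MI\quad\text{for all }x,\qquad 0<m<M.\tag{2}$$

We write $\kappa=M/m$ and denote the minimum value by $f^*$. Continuation methods solve (1) by following a flow, such as the Newton flow [4] or the gradient flow [9, 12], to its steady state. Their efficiency depends on the choice of the time steps.

Luo, Xiao, Lv and Zhang [15] proposed an explicit continuation method whose time step is adjusted by a trust-region ratio. After five poor ratios, their method permanently replaces an L-BFGS preconditioner by the inverse Hessian. Assuming (2) on a level set, they proved that the time steps stay away from zero and that the lower limit of the gradient norms is zero. They also argued that their scheme permits large time steps and has advantages over a line search. This raises the question of how far the Hessian phase can be improved by changing its time-stepping strategy.

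Upper bounds of order $\kappa^2\ln(1/\epsilon)$ are known for reducing the objective gap by a factor $\epsilon$ with damped Newton steps [7, 8, 11, 19]. The gradient method needs only $O(\kappa\ln(1/\epsilon))$ iterations. Moreover, Altschuler and Parrilo [1] lowered its exponent to about $0.7864$ by step sizes alone, using long steps which need not decrease $f$. One may hope for a similar gain along Newton directions.

The published lower bounds that we know do not exclude such a gain. The general second-order oracle bound has order $\sqrt\kappa\ln(1/\epsilon)$ [2]; see also [3]. The examples of slow convergence or failure of Newton's method in [5, 10, 16] concern particular step-size rules and do not satisfy (2).

We show that there is no such gain, even with hindsight, when the nonzero step sizes are confined to an arbitrary fixed range $\delta\le|\alpha|\le1/\delta$ with $\delta\le1/\kappa$. Over all dimensions, the best sequence of such step sizes needs

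$$\big(1+O(\kappa^{-1/4})\big)\,\frac{\kappa^2}{4}\ln\frac1\epsilon$$

iterations in the worst case, for large $\kappa$ and $\epsilon\le1/2$. The hard function depends on $\kappa$, $\delta$ and the number of iterations, but not on the step sizes. Neither its dimension nor the rate depends on $\delta$. To our knowledge, this is the first lower bound of order $\kappa^2$ which holds on one function simultaneously for all such sequences.

Several ingredients come from earlier work. Jarre and Toint [10] perturb a function so that prescribed directions become Newton directions. Knyazev and Lashuk [13] use adversarial variable preconditioners. Opening new coordinates at each iteration and answering queries adversarially are classical devices [18]. The additional difficulty here is that the possible iterates form a continuum, along which the Hessian cannot be prescribed freely. We overcome it with fast spirals in the spirit of Nash's construction [17].

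Section 2 describes the method, records the upper bounds and constructs a field of slow directions. Section 3 realizes this field as a field of Newton directions and proves the main theorem. Section 4 treats deterministic rules in two variables. Section 5 gives the conclusions.

## 2 Explicit continuation and its time-stepping

In this section, we first state the iteration and two upper bounds. Then we construct directions along which no step size makes fast progress.

### 2.1 The iteration

Let $g_k=\nabla f(x_k)$ and $B_k=\nabla^2f(x_k)$. In its Hessian phase, the method of [15] is

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kB_k^{-1}g_k,\tag{3}$$

with $\alpha_k=\Delta t_k/(1+\Delta t_k)$ for an accepted step. A rejected step corresponds to $\alpha_k=0$. We use exact Hessians throughout. For the lower bound, we allow every $\alpha_k\in I_\delta\cup\{0\}$, where

$$I_\delta=\{\alpha\in\mathbb R:\ \delta\le|\alpha|\le1/\delta\},\qquad0<\delta\le1 .$$

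For small $\delta$, this set covers any strategy whose time steps have a given positive lower bound. It also covers exact line search, whose step sizes lie in $[1/\kappa,\kappa]$.

### 2.2 The upper bounds

We use the following result of de Klerk, Glineur and Taylor ([7] and [8, Section 5]). Let $F$ be $m'$-strongly convex with an $M'$-Lipschitz gradient. Then a gradient step, with step size $2/(m'+M')$ or with exact line search, multiplies $F-\min F$ by at most $\big((M'-m')/(M'+m')\big)^2$.

**Property 1** (consequence of [7, 8]). *Assume (2). With the constant time step $\Delta t=2\kappa/(\kappa-1)^2$, or with exact line search, the iteration (3) satisfies*

$$f(x_{k+1})-f^*\le\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^2\big(f(x_k)-f^*\big)\le e^{-4/\kappa^2}\big(f(x_k)-f^*\big).$$

**Proof.** The step (3) is a gradient step for $F(y)=f(B_k^{-1/2}y)$. The Hessians of $F$ lie between $\kappa^{-1}I$ and $\kappa I$, and the stated time step gives $\alpha_k=2/(\kappa+\kappa^{-1})$. ∎

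The strategy of [15] does not need to know $\kappa$. It starts from $\Delta t_0=10^{-2}$ and computes, for each trial step,

$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{-(1-\alpha_k/2)\,g_k^Ts_k}.$$

The step is accepted when $\rho_k>10^{-6}$. The time step is doubled when $|1-\rho_k|\le1/4$, halved when $|1-\rho_k|\ge3/4$, and kept otherwise. The usual trust-region counting argument gives the next estimate.

**Property 2.** *Assume (2) with $\kappa\ge10$, and let $0<\epsilon<1$. With this strategy, (3) gives $f(x_k)-f^*\le\epsilon\,(f(x_0)-f^*)$ whenever $k\ge88\kappa^2\ln(1/\epsilon)+\log_2\kappa$.*

**Proof.** Since $-g_k^Ts_k\ge m\|s_k\|^2/\alpha_k$, Taylor's formula gives

$$1-\kappa\alpha_k/2\le(1-\alpha_k/2)\rho_k\le1 .$$

Hence every time step below $1/(5\kappa)$ is doubled. Consequently, $\Delta t_k\ge1/(10\kappa)$ and $\alpha_k\ge1/(11\kappa)$ for all trial steps.

If the time step is not halved, then $\rho_k>1/4$, and $f$ decreases by at least

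$$\frac{\alpha_k\|g_k\|^2}{8M}\ge\frac{f(x_k)-f^*}{44\kappa^2}.$$

The halvings outnumber the doublings by at most $\log_2\kappa$. Thus at least $(k-\log_2\kappa)/2$ of the first $k$ iterations give this decrease, and the others do not increase $f$. ∎

**Remark 1.** In pseudo-transient continuation for the gradient flow [9, 12], the step is $s_k=-(B_k+I/\Delta t)^{-1}g_k$, so the time step also changes the direction. For $\Delta t=1/M$, we have

$$f(x_k+s_k)\le f(x_k)+\tfrac12g_k^Ts_k\le f(x_k)-\|g_k\|^2/(4M).$$

This gives the factor $1-1/(2\kappa)$. The lower bound below therefore depends on the fact that the time step in (3) only rescales the step.

### 2.3 The slow directions

From now on, $\sigma>0$ is smaller than a suitable absolute constant, and

$$\mu=\sigma^4,\qquad M=1+20\sigma,\qquad m=\frac{\mu}{M},\qquad r=1-\frac{2\mu^2}{1-\sigma}.\tag{4}$$

This loses no generality for large $\kappa$. Indeed, multiplying $f$ by a positive constant does not change (3), and $\kappa=(1+20\sigma)^2\sigma^{-4}$ takes every large value. Since $\mu=(1+O(\kappa^{-1/4}))/\kappa$, there is an absolute constant $C$ such that

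$$r^2\ge1-\frac{4+C\kappa^{-1/4}}{\kappa^2}.\tag{5}$$

Let $Z$ be a Euclidean space. For $x=(u,z)\in\mathbb R\times Z$, we define

$$q(x)=\tfrac12\big(\mu u^2+\|z\|^2\big),\qquad Ax=\nabla q(x)=(\mu u,z),\qquad V(x)=(1-\mu)u+\|Ax\| .$$

The potential $V$ is the average of $u$ and $\|Ax\|/\mu$ with weights $1-\mu$ and $\mu$. By the convexity of the square and by $\mu u\le\|Ax\|$, we obtain

$$q(x)\ge\frac\mu2V(x)^2,\qquad\|Ax\|\ge\mu V(x).\tag{6}$$

Both are equalities at $x_0=(1,0)$, where $V(x_0)=1$. It is therefore enough to keep $V$ from decreasing quickly.

For $x\ne0$, we put $p=Ax$ and

$$c=\frac{\mu u}{\|p\|},\qquad v=\frac{\mu V(x)}{\|p\|}=(1-\mu)c+\mu,\qquad R=\frac{\|p\|}{\sigma^2},$$

$$b=2\sigma^2v,\qquad\beta=\sqrt{1-b^2},\qquad a=\frac{\beta\sigma(1-c^2)-b}{1-\mu+\mu\beta c}.$$

Here $|c|\le1$ and $|v|\le1$. These six scalars are smooth functions of $\theta=(\theta_1,\theta_2)=(u,\|z\|)\neq0$.

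**Lemma 1.** *Let $x\ne0$, let $\nu\in Z$ be a unit vector orthogonal to $z$, and let*

$$d=\big(Ra,\ R\nu-z/\sigma\big).\tag{7}$$

*Then*

$$|a|\le2\sigma,\qquad\mu\|d\|^2\le(1+5\sigma^2)\|p\|^2,\qquad-\langle p,d\rangle\ge(2-3\sigma)\|p\|^2.\tag{8}$$

*If $V(x)>0$, then $V(x+\alpha d)\ge rV(x)$ for every real $\alpha$.*

**Proof.** (i) Let $s=1-c^2=\|z\|^2/\|p\|^2$. Uniformly in $x$, we have $a=\sigma s-2\sigma^2c+O(\sigma^5)$. This gives the first inequality in (8). The second follows from $\|d\|^2=R^2(1+a^2+\sigma^2s)$. For the third, we use $1-c\ge s/2$ and obtain

$$-\frac{\langle p,d\rangle}{R\|p\|}=\sigma s-ca=\sigma s(1-c)+2\sigma^2(1-s)+O(\sigma^5)\ge\frac\sigma2(s-2\sigma)^2+2\sigma^2-2\sigma^3+O(\sigma^5).$$

(ii) The vector $e=\beta p/\|p\|+b\,(0,\nu)$ has unit length. Thus the linear function

$$\ell(x')=(1-\mu)u'+\langle e,Ax'\rangle$$

satisfies $\ell\le V$ everywhere. By the definition of $a$,

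$$\ell(d)=R\big[(1-\mu+\mu\beta c)a-\beta\sigma s+b\big]=0 .$$

Consequently,

$$V(x+\alpha d)\ge\ell(x)=V(x)-(1-\beta)\|p\|=\Big(1-\frac{4\mu^2v}{1+\beta}\Big)V(x).$$

If $V(x)>0$, then $0<v\le1$. Together with $\beta\ge1-2\sigma$, this proves the claim. ∎

## 3 Lower bound analysis

In this section, we modify $q$ so that (7) is the Newton direction at every point that the iteration can reach. We call a symmetric matrix *admissible* if its eigenvalues lie in the open interval $(m,M)$. We call a $C^\infty$ function admissible if all its Hessians are admissible.

### 3.1 Prescribing Hessians

The first lemma is a strict form of Krein's extension theorem [14], with a formula of the type given in [6]. We include its proof because we need smooth dependence on the data.

**Lemma 2.** *Let $T\subset\mathbb R^n$ be a subspace. Let $L:T\to\mathbb R^n$ be linear, with $\langle Lw,w'\rangle=\langle w,Lw'\rangle$ on $T$. Assume that*

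$$E(w,w')=(M+m)\langle Lw,w'\rangle-\langle Lw,Lw'\rangle-\mu\langle w,w'\rangle\tag{9}$$

*is positive definite on $T$. Then $L$ extends to an admissible matrix $B$, which depends smoothly on $T$ and $L$.*

**Proof.** We write $(2L-(M+m)I)/(M-m)$ as $\binom{C_1}{C_2}$ with respect to $T\oplus T^\perp$. The block $C_1$ is symmetric. Since $mM=\mu$, the assumption on $E$ says that $C_1^2+C_2^TC_2\prec I$. Let $K=(I-C_1^2)^{-1}$ and

$$\widehat C=\begin{pmatrix}C_1&C_2^T\\C_2&-C_2C_1KC_2^T\end{pmatrix}.$$

For either sign, $I\pm C_1$ is positive definite, and its Schur complement in $I\pm\widehat C$ is $I-C_2KC_2^T$. This is positive definite because $\|C_2K^{1/2}\|<1$. Hence $\|\widehat C\|<1$, and we take $B=\frac{M+m}2I+\frac{M-m}2\widehat C$. ∎

The next lemma changes the Hessian along a graph while keeping the values and gradients there. It uses a standard logarithmic cutoff.

**Lemma 3.** *Let $F$ be admissible on $\mathbb R^n$. Let $O$ be an open subset of a subspace $Y$, and let $X:O\to\mathbb R^n$ be smooth with $X(y)-y\in Y^\perp$. Let $B(y)$ be a smooth family of admissible matrices such that*

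$$\big(B(y)-\nabla^2F(X(y))\big)X'(y)=0,\qquad y\in O.\tag{10}$$

*Let $P\subset O$ be compact, and let $W$ be an open neighborhood of $X(P)$. Then there is $\psi\in C_c^\infty(W)$ such that $F+\psi$ is admissible and*

$$\psi=0,\qquad\nabla\psi=0,\qquad\nabla^2(F+\psi)=B(y)\qquad\text{at }X(y),\ y\in P .$$

*The case $Y=\{0\}$ of a single point is included.*

**Proof.** For $x\in\mathbb R^n$ whose orthogonal projection $y$ onto $Y$ lies in $O$, we set

$$\xi=x-X(y),\qquad\Delta(y)=B(y)-\nabla^2F(X(y)),\qquad e(x)=\tfrac12\langle\xi,\Delta(y)\xi\rangle .$$

The derivative of $\xi$ differs from the identity by a map into the range of $X'(y)$. By (10) and the symmetry of $\Delta$, we therefore have $\nabla^2e=\Delta(y)$ when $\xi=0$. Thus, for small $\xi$ and locally uniformly in $y$,

$$e=O(\|\xi\|^2),\qquad\nabla e=O(\|\xi\|),\qquad\nabla^2e=\Delta(y)+O(\|\xi\|).$$

We choose $\chi_1\in C_c^\infty(O)$ with values in $[0,1]$, equal to $1$ near $P$, and with $X(\operatorname{supp}\chi_1)\subset W$. We also choose a smooth $\chi_0:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\eta>0$, let

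$$\chi(x)=\chi_1(y)\,\chi_0(\eta\ln\|\xi\|),\qquad\psi=\chi e,$$

where the second factor of $\chi$ is $1$ at $\xi=0$.

On the support of $\chi$, we have $\|\xi\|\le e^{-1/\eta}$, $\|\xi\|\,\|\nabla\chi\|=O(\eta)$ and $\|\xi\|^2\|\nabla^2\chi\|=O(\eta)$. Hence, on this support,

$$\nabla^2(F+\psi)(x)=(1-\chi)\nabla^2F(X(y))+\chi B(y)+O(\eta).$$

These convex combinations lie in a compact set of admissible matrices. For small $\eta$, the function $F+\psi$ is therefore admissible, and the support of $\psi$ lies in $W$. Near $X(P)$ we have $\psi=e$, which gives the remaining claims. ∎

### 3.2 The reachable sets

We fix $N$ and $\delta$. Let $Z=Z_1\oplus\dots\oplus Z_N$, where each $Z_j$ is a copy of $\mathbb C^2\times\mathbb R\cong\mathbb R^5$ with its real inner product. We write $z_j$ for the $j$-th block of $z$, and put $Z^k=Z_1\oplus\dots\oplus Z_k$ and $Z^0=\{0\}$. With $\delta_1=\delta\sigma^2r^N/2$, we define

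$$W_0=\{x:\ u>\tfrac12,\ \|z_j\|<\delta_1\text{ for all }j\},$$

$$W_k=\{x:\ \|z_k\|>\delta_1,\ \|z_j\|<\delta_1\text{ for all }j>k\},\qquad1\le k\le N .$$

These open sets are pairwise disjoint, and a neighborhood of the origin meets none of them.

We construct the set $S_k$ of points reachable by $k$ nonzero steps so that it has two properties.

- **(P1)** $S_k$ is a compact subset of $W_k\cap(\mathbb R\times Z^k)$, and $V\ge r^k$ on $S_k$.
- **(P2)** $S_k$ lies on the graph $u=h_k(z)$ of a smooth function on an open set $O_k\subset Z^k$, with $\|\nabla h_k\|\le3\sigma$.

The set $S_0=\{x_0\}$ has both properties, with $h_0=1$. Property (P2) says that the tangent vectors are almost orthogonal to the $u$-axis. This leaves us the freedom to change the curvature along that axis.

Suppose that $S_k$ has been constructed and $k<N$. We fix a smooth diffeomorphism $\lambda:\mathbb R\to(1/2,2/3)$. For a frequency $\omega>0$, we define the unit vector

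$$\nu(\theta)=\Big(\lambda(\theta_1)e^{i\omega\theta_1},\ \lambda(\theta_2)e^{i\omega\theta_2},\ \sqrt{1-\lambda(\theta_1)^2-\lambda(\theta_2)^2}\Big)\in Z_{k+1}.\tag{11}$$

For a nonzero $x=(u,z)\in\mathbb R\times Z^k$, let $d_k(x)$ be the direction (7) with $\nu=\nu(u,\|z\|)$. We set

$$S_{k+1}=\{x+\alpha d_k(x):\ x\in S_k,\ \alpha\in I_\delta\}.\tag{12}$$

In the next two lemmas, the constants in $O(1/\omega)$ may depend on everything chosen before $\omega$.

**Lemma 4.** *If $S_k$ satisfies (P1) and (P2), then so does $S_{k+1}$ for every sufficiently large $\omega$.*

**Proof.** (i) The set $S_{k+1}$ is compact and lies in $\mathbb R\times Z^{k+1}$. By Lemma 1, $V\ge r^{k+1}$ on it.

Let $x\in S_k$, $\alpha\in I_\delta$ and $t=\alpha R$. From (6), we have $R\ge\sigma^2r^N$, so $|t|\ge2\delta_1$. The new block and the first coordinate of $x+\alpha d_k(x)$ are

$$\zeta=t\,\nu(\theta),\qquad u_+=\theta_1+t\,a(\theta).\tag{13}$$

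Thus $\|\zeta\|\ge2\delta_1$, which proves (P1).

(ii) We recover $t$ and $\theta$ from $\zeta=(\zeta_1,\zeta_2,\zeta_3)$. Near the points $\zeta$ in (13), we define, for $j=1,2$,

$$\hat t=\|\zeta\|\operatorname{sgn}\zeta_3,\qquad\bar\theta_j=\lambda^{-1}\big(|\zeta_j|/\|\zeta\|\big),\qquad\hat\theta_j=\bar\theta_j+\frac1\omega\operatorname{Arg}\big(\zeta_je^{-i\omega\bar\theta_j}/\hat t\,\big).$$

At $\zeta=t\nu(\theta)$, we have $\hat t=t$ and $\bar\theta=\theta$, and the number inside $\operatorname{Arg}$ is positive. Hence these functions are smooth near such points, and $\hat\theta=\theta$ at them.

Moreover, $\omega\hat\theta_j$ is a smooth branch of the argument of $\zeta_j/\hat t$. Therefore, at the points (13),

$$\|\nabla\hat t\|=1,\qquad\|\nabla\hat\theta_j\|=\frac1{\omega|\zeta_j|}\le\frac1{\omega\delta_1}.$$

We take $h_{k+1}=\hat\theta_1+\hat t\,a(\hat\theta)$, regarded as a function of $z\in Z^{k+1}$ through its last block. By (13), its graph contains $S_{k+1}$. At the corresponding points,

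$$\|\nabla h_{k+1}\|\le|a|+O(1/\omega)\le2\sigma+O(1/\omega).$$

For large $\omega$, this is less than $3\sigma$ there, and hence also on an open neighborhood $O_{k+1}$. ∎

**Lemma 5.** *Let $k<N$, and let $S_k$ satisfy (P1) and (P2). For every sufficiently large $\omega$, there is a smooth function $\varphi_k$ with support in $W_k$ such that $f_k=q+\varphi_k$ is admissible and, for all $x\in S_k$,*

$$f_k(x)=q(x),\qquad\|\nabla f_k(x)\|\ge\|Ax\|,\qquad\nabla^2f_k(x)\,d_k(x)=-\nabla f_k(x).\tag{14}$$

*Moreover, $\nabla f_0(x_0)=Ax_0$.*

**Proof.** First let $k\ge1$, and let $P\subset Z^k$ be the projection of $S_k$. We shrink $O_k$ so that $\|z_k\|>\delta_1$ on it. Through $X(z)=(h_k(z),z)$, we regard $p,c,a,R,\theta,\nu$ and $d=d_k$ as smooth functions of $z\in O_k$. Then $\|\nabla\theta_1\|\le3\sigma$ and $\|\nabla\theta_2\|=1$.

A tangent vector of the graph has the form $w=(\langle\nabla h_k,y\rangle,y)$ with $y\in Z^k$. From (7), we obtain

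$$\langle Ad+p,w\rangle=R\sum_{j=1}^2\tau_j\langle\nabla\theta_j,y\rangle,\qquad\tau_1=\mu a+\sigma^2c,\quad\tau_2=(\sigma^2-\sigma)\frac{\|z\|}{\|p\|}.\tag{15}$$

In particular, $|\tau_1|+|\tau_2|\le2\sigma$. A symmetric matrix which agrees with $A$ on tangent vectors and maps $d$ to $-p$ can exist only if (15) vanishes. We first remove this obstruction by a small oscillating term.

(i) *The oscillating term.* We choose a smooth $\chi:Z\to[0,1]$ which equals $1$ near $P$. Its support is a compact subset of the region where the $Z^k$-component lies in $O_k$ and $\|z_j\|<\delta_1$ for $j>k$. Let $O\subset O_k$ be an open neighborhood of $P$ in $Z^k$ which lies in the interior of $\{\chi=1\}$. These choices do not depend on $\omega$.

Writing $\zeta=z_{k+1}$, we define

$$\phi(z)=\chi(z)\sum_{j=1}^2\frac{\tau_j}{\omega^2\lambda(\theta_j)}\Big[\cos(\omega\theta_j)\sin(\omega\operatorname{Im}\zeta_j)-\sin(\omega\theta_j)\sin(\omega\operatorname{Re}\zeta_j)\Big],$$

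where $\tau_j$ and $\theta_j$ are evaluated at the $Z^k$-component of $z$.

In each product of two trigonometric factors, the two phases have orthogonal gradients of norm at most $\omega$. Its second derivative along a unit vector is therefore at most $2\omega^2+O(\omega)$ in absolute value. Since $\lambda>1/2$, for large $\omega$ we have

$$\|\nabla^2\phi\|\le8\sup(|\tau_1|+|\tau_2|)+O(1/\omega)\le17\sigma.\tag{16}$$

The function $\phi$ does not depend on $u$. Hence the Hessian of $F=q+\phi$ has its eigenvalues in $\{\mu\}\cup[1-17\sigma,1+17\sigma]$, and $F$ is admissible.

For $z\in O$, we have $F(X(z))=q(X(z))$ and $\nabla F(X(z))=p+\gamma$, where

$$\gamma=\Big(\frac{i\tau_1e^{i\omega\theta_1}}{\omega\lambda(\theta_1)},\ \frac{i\tau_2e^{i\omega\theta_2}}{\omega\lambda(\theta_2)},\ 0\Big)\in Z_{k+1}.$$

Since $\|p\|>\delta_1$, we may assume that $\|\gamma\|\le\sigma\|p\|$ on $O$.

We denote differentiation along $y$ by a dot. Then $\nabla^2F(X(z))w=Aw+\dot\gamma$, with $\dot\gamma\in Z_{k+1}$. By (11), $\langle\gamma,\nu\rangle=0$ on $O$. Consequently,

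$$\langle\dot\gamma,d\rangle=R\langle\dot\gamma,\nu\rangle=-R\langle\gamma,\dot\nu\rangle=-R\sum_{j=1}^2\tau_j\langle\nabla\theta_j,y\rangle .$$

Combining this with (15) and $\gamma\perp w$, we obtain

$$\langle\nabla^2F(X(z))w,d\rangle=-\langle w,p+\gamma\rangle.\tag{17}$$

(ii) *The Hessian.* Let $T$ be the sum of the tangent space and $\mathbb Rd$. This sum is direct, because $d$ has a nonzero component in $Z_{k+1}$. We define $L$ on $T$ by

$$Lw=Aw+\dot\gamma\quad\text{for tangent }w,\qquad Ld=-p-\gamma .$$

By (17) and the symmetry of $\nabla^2F$, the map $L$ is symmetric on $T$.

We now check that the form (9) is positive definite. Since $\gamma$ is orthogonal to $p$ and $d$, the estimates (8) give

$$E(d,d)\ge\big[(1+20\sigma)(2-3\sigma)-(1+\sigma^2)-(1+5\sigma^2)\big]\|p\|^2\ge36\sigma\|p\|^2 .$$

Let $w$ be tangent with $\|y\|=1$. By (16), $\|\dot\gamma\|\le17\sigma$. Hence

$$E(w,w)=\langle(A-mI)w,(MI-A)w\rangle-\|\dot\gamma\|^2\ge20\sigma(1-m)-289\sigma^2\ge19\sigma .$$

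The mixed term is

$$E(d,w)=-\big\langle p,((M+m)I-A)w\big\rangle+\langle\gamma,\dot\gamma\rangle-\mu\langle d,w\rangle .$$

By (P2), the first coordinate of $w$ is at most $3\sigma$ in absolute value. Thus

$$|E(d,w)|\le\big(20\sigma+m+3\sigma M+17\sigma^2+2\sigma^2\big)\|p\|\le24\sigma\|p\| .$$

Since $24^2<36\cdot19$, the form $E$ is positive definite on the span of $d$ and any tangent vector, and hence on $T$. Lemma 2 now gives a smooth family of admissible matrices $B(z)$, $z\in O$, which satisfies (10) and $B(z)d=-\nabla F(X(z))$.

(iii) *The function.* We apply Lemma 3 with $Y=\{0\}\times Z^k$ and $W=W_k$, and we set $\varphi_k=\phi+\psi$. Then (14) follows, where the middle inequality uses $\gamma\perp p$.

For $k=0$, the tangent space is trivial. We take $\phi=0$ and $\gamma=0$, and repeat (ii) and (iii). Only the estimate of $E(d,d)$ is needed. ∎

### 3.3 The worst-case rate

Lemmas 4 and 5 give the main result.

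**Theorem 1.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa=M/m\ge\kappa_0$, $N\ge1$ and $0<\delta\le1$. Then there exist $f\in C^\infty(\mathbb R^{5N+1})$ satisfying (2) and a nonstationary point $x_0$ such that, for all $\alpha_0,\dots,\alpha_{N-1}\in I_\delta\cup\{0\}$, the iterates (3) satisfy*

$$\min\left\{\frac{f(x_k)-f^*}{f(x_0)-f^*},\ \frac{\|g_k\|^2}{\|g_0\|^2}\right\}\ge\Big(1-\frac{4+C\kappa^{-1/4}}{\kappa^2}\Big)^k,\qquad0\le k\le N.\tag{18}$$

**Proof.** We use the normalization (4). For $k=0,\dots,N-1$ in turn, we choose a frequency for which both Lemma 4 and Lemma 5 hold. Let

$$f=q+\sum_{k=0}^{N-1}\varphi_k .$$

The supports of the $\varphi_k$ lie in the disjoint open sets $W_k$. Hence $f$ is admissible, it equals $f_k$ on $W_k$ for $k<N$, and it equals $q$ on $W_N$ and near the origin. In particular, its minimizer is the origin and $f^*=0$.

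By (14), the Newton direction of $f$ at every $x\in S_j$, $j<N$, is $d_j(x)$. It follows from (12) that $x_k\in S_j$, where $j\le k$ is the number of nonzero step sizes among $\alpha_0,\dots,\alpha_{k-1}$. Therefore $V(x_k)\ge r^k$. From (6) and (14), we obtain

$$f(x_k)=q(x_k)\ge r^{2k}f(x_0),\qquad\|g_k\|\ge\|Ax_k\|\ge r^k\|g_0\| .$$

Now (5) gives (18). ∎

Let $N^*(\kappa,\delta,\epsilon)$ be the least $N$ with the following property. For every dimension, every $f$ satisfying (2) and every $x_0$, *some* step sizes in $I_\delta\cup\{0\}$ give $f(x_N)-f^*\le\epsilon\,(f(x_0)-f^*)$.

**Corollary 1.** *As $\kappa\to\infty$, uniformly for $0<\delta\le1/\kappa$ and $0<\epsilon\le1/2$,*

$$N^*(\kappa,\delta,\epsilon)=\big(1+O(\kappa^{-1/4})\big)\frac{\kappa^2}{4}\ln\frac1\epsilon .$$

**Proof.** The constant step size in Property 1 lies in $[1/\kappa,1]\subset I_\delta$. Hence $N^*\le\lceil\frac{\kappa^2}4\ln\frac1\epsilon\rceil$. The lower bound follows by taking logarithms in (18) with $k=N=N^*$. ∎

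**Remark 2.** Theorem 1 does not conflict with the local quadratic convergence of Newton's method. The third derivatives of $f$ are bounded, but their bound depends on $\kappa$, $N$ and $\delta$. Replacing $f(x)$ by $t^2f(x/t)$ and $x_0$ by $tx_0$ preserves (2) and (18), and divides the Lipschitz constant of the Hessian by $t$. This constant can thus be made arbitrarily small, at the price of a distant initial point.

## 4 The two-dimensional problem

In this section, we remove both the growing dimension and the restriction to $I_\delta$. In exchange, the hard function depends on the time-stepping rule.

A *deterministic rule with a finite budget* chooses each $\alpha_k\in\mathbb R$ from $m$, $M$, $x_0$ and the values of $f$, $\nabla f$ and $\nabla^2f$ at the iterates and at other points of its choice. For each $N$, the number of evaluations used to produce $x_N$ must have a bound which is independent of the function satisfying (2).

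We keep the notation of Section 2.3, with $Z=\mathbb R$.

**Lemma 6.** *For every $x\in\mathbb R^2$ with $V(x)>0$, there is an admissible matrix $B(x)$ such that*

$$V\big(x-\alpha B(x)^{-1}Ax\big)\ge rV(x)\qquad\text{for all }\alpha\in\mathbb R .$$

**Proof.** We write $p=\|p\|(\cos\vartheta,\sin\vartheta)$. By symmetry and $v>0$, we may assume that $0\le\vartheta\le2\pi/3$. Let $\vartheta'=\vartheta-2\sigma^2$ if $\vartheta\le\sqrt\sigma$, and let $\vartheta'=\vartheta$ otherwise. We put

$$w=(1-\mu+\mu\cos\vartheta',\ \sin\vartheta').$$

As in Lemma 1, $\langle w,x'\rangle\le V(x')$ for all $x'$. We choose $d\perp w$ with $\|d\|=\|p\|/\sigma^2$ and $\langle p,d\rangle\le0$. Then

$$V(x+\alpha d)\ge\langle w,x\rangle=V(x)-\big(1-\cos(\vartheta-\vartheta')\big)\|p\|,\tag{19}$$

$$-\frac{\langle p,d\rangle}{\|p\|^2}=\frac{\sin(\vartheta-\vartheta')+(1-\mu)(1-\cos\vartheta')\sin\vartheta}{\sigma^2\|w\|}.\tag{20}$$

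If $\vartheta\le\sqrt\sigma$, then $v\ge\cos\vartheta\ge1-\sigma$. The loss in (19) is at most $2\mu\|p\|=2\mu^2V(x)/v\le(1-r)V(x)$. Since $\|w\|\le\sqrt{1+\sigma}$, the quantity (20) is at least $2-3\sigma$.

If $\vartheta>\sqrt\sigma$, there is no loss in (19). The function $(1-\cos\vartheta)\sin\vartheta$ increases on $[0,2\pi/3]$, so the numerator in (20) is at least $\sigma^{3/2}/3$. Since $\|w\|\le\sqrt2$, the quantity (20) exceeds $2$.

In both cases, the map $Ld=-p$ on $\mathbb Rd$ satisfies

$$E(d,d)\ge\big[(1+20\sigma)(2-3\sigma)-2\big]\|p\|^2>0 .$$

Lemma 2 gives an admissible $B(x)$ with $B(x)d=-p$. ∎

**Theorem 2.** *Let $\kappa\ge\kappa_0$ and $N\ge1$. For every deterministic rule with a finite budget, there exist $f\in C^\infty(\mathbb R^2)$ satisfying (2) and a nonstationary point $x_0$ such that the iterates (3) generated by this rule satisfy (18).*

**Proof.** We start the rule at $x_0=(1,0)$. We answer an evaluation at $x$ by $(q(x),Ax,B(x))$ if $V(x)>0$, and by $(q(x),Ax,A)$ otherwise.

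Any finite set of these answers comes from an admissible function which equals $q$ near the origin. To obtain it, we apply Lemma 3 at each evaluation point with $V>0$, in disjoint balls which avoid the origin and the other evaluation points. Hence the rule respects its budget on these answers and produces $x_N$ after finitely many evaluations.

Let $f$ realize all these answers, including those at $x_0,\dots,x_N$. The rule generates the same iterates on $f$, and Lemma 6 gives $V(x_k)\ge r^k$. Now (5) and (6) give (18). ∎

## 5 Conclusions

For the Hessian phase of explicit pseudo-transient continuation under assumption (2), we have found the optimal worst-case number of iterations up to a factor $1+O(\kappa^{-1/4})$. If the nonzero step sizes lie in a fixed set $I_\delta$ with $\delta\le1/\kappa$, this number is $\frac{\kappa^2}4\ln\frac1\epsilon$, even when they are chosen with complete knowledge of the function. A constant time step attains it, and the trust-region updating strategy of [15] attains its order without knowing $\kappa$. Within this range of step sizes, a better dependence on $\kappa$ requires a change of direction, as in Remark 1, or further assumptions on the problem.

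The results concern exact Hessians and do not cover the L-BFGS phase of [15]. We do not know whether one function can be slow for all real step sizes simultaneously, or whether the dimension in Theorem 1 can be made independent of $N$. Theorem 2 removes these two restrictions only for deterministic rules with a finite budget.
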